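\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\operatorname{Pr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tl}{\xrightarrow{\ \mathcal{L}\ }}
\newcommand{\tp}{\xrightarrow{\ \Prob\ }}
\newcommand{\Op}{O_{\Prob}}
\newcommand{\op}{o_{\Prob}}
\newcommand{\hx}{\widehat{\xi}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Testing the equality of parameters in dimension up to\\ the square of the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

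\begin{document}
\maketitle

\begin{abstract}
This paper studies the comparison of $k$ populations through a $d$-dimensional parameter that is a smooth function of expectations of symmetric kernels. Romero-Madro\~nal, Sillero-Denamiel and Jim\'enez-Gamero obtained a normal limit for the ANOVA-type statistic when $k$ is fixed and $d=o(N)$, where $N$ is the smallest sample size. We show that, with jackknife centering and an off-diagonal variance estimator, the normal limit holds for $kd=o(N^2)$, and we derive the power function. Four moments, two uniformly bounded derivatives and eigenvalue bounds suffice. The number of populations may diverge. The Rademacher weighted bootstrap is consistent in the same range, also when the limit is not normal. If the gradient is only H\"older continuous of order $\beta$, the range becomes $kd=o(N^{2\beta})$. These ranges are exact: outside them, already for two populations, no test attains the same level and power under the same assumptions.
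\end{abstract}

\section{Introduction}

Many comparisons of populations can be written as $H_0:\theta_1=\cdots=\theta_k$, with $\theta_i=f(\eta_i)\in\R^d$, where $f$ is smooth and $\eta_i$ is estimated by a vector of $U$-statistics. Correlation matrices, coefficients of variation and Gini indices are of this form. When $d$ is large, it is natural to use the ANOVA-type statistic (ATS), which is the sum of squared distances from the $k$ estimates to their average.

A general theory for this problem was given by \citet{RSJ}, henceforth RSJ. Their Theorem~2 and Proposition~5 give a standard normal limit for the standardized ATS when $k$ is fixed, the sample sizes are comparable, $d\to\infty$ and $d/n\to0$, where $n$ is the total sample size. They assume fourth moments and eigenvalue bounds, and impose no model on the dependence between coordinates. Their argument builds on \citet{PS}. The same range appears in related work. For sample means, \citet{FK} show that $d=o(n)$ is in general necessary for the Gaussian approximation of the Euclidean norm. For $U$-statistics with four moments and a bounded spectrum, the recent bound of \citet[Remark~2.4]{CD} is of order $\max\{(d/n)^{1/6},n^{-1/8}\}$.

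Larger dimensions have been reached for particular parameters under further conditions. For means, \citet{BS} subtract an estimated trace and \citet{CQ} delete the diagonal terms, both under a factor model. \citet{XZW} prove an invariance principle for the diagonal-free form. \citet{WX} calibrate it by random signs under a moment condition on all quadratic forms, and they observe that the wild bootstrap variance can be biased once $d$ is of order $n^2$. When $f$ is the identity, \citet{ZWS} treat general kernels under conditions on joint cumulants and on the higher Hoeffding projections. These methods use an unbiased estimator of a squared distance, which is usually not available when $f$ is nonlinear.

In this paper we extend the range of RSJ from $d=o(n)$ to $d=o(n^2)$ for general smooth $f$, still without a dependence model. The obstacle is the inner product between the linear part of the estimator and its nonlinear remainder. The Cauchy--Schwarz inequality bounds it by $\Op(d/\sqrt n)$, whereas the statistic fluctuates on the scale $\sqrt d$. Our main observation is that the trace of the jackknife covariance estimator contains a matching term. After it is subtracted, each observation is paired only with the remainder computed without it, and the total error falls to $\Op(d/n+\sqrt{d/n})$. No bias correction is needed, and no derivative of $f$ has to be computed. We also allow $k\to\infty$ and less smooth $f$, obtain the power function, and extend the Rademacher bootstrap of RSJ, justified there for fixed $d$, to the whole range. Finally, we prove that no test can enlarge this range. Additional conditions, such as those in the preceding paragraph, are therefore unavoidable beyond it.

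Section~\ref{sec:frame} sets out the framework. Section~\ref{sec:main} gives the normal and bootstrap approximations, and Section~\ref{sec:sharp} shows that their range is sharp. Section~\ref{sec:concl} contains the conclusions, and Section~\ref{sec:proofs} the proofs.

\section{Statistical framework}\label{sec:frame}

\subsection{Statistical formulation}

We observe $k\ge2$ independent random samples $X_{i1},\ldots,X_{in_i}$, $i\in\{1,\ldots,k\}$. Write
\[
n=n_1+\cdots+n_k,\qquad N=\min_i n_i,\qquad p=kd.
\]
For $r\in\{1,\ldots,q\}$, let $h^{(r)}$ be a real symmetric kernel of degree $m_r$, and let $\eta_i^{(r)}=\E h^{(r)}(X_{i1},\ldots,X_{im_r})$. The vector of the corresponding $U$-statistics is $\widehat\eta_i$. Given a measurable $f:\R^q\to\R^d$, put $\theta_i=f(\eta_i)$ and $\widehat\theta_i=f(\widehat\eta_i)$, and stack these vectors into $\theta,\widehat\theta\in\R^p$. Limits are taken as $N\to\infty$. The numbers $k,d,q$, the kernels, the function $f$ and the distributions may all vary with $N$.

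Let $D_i$ be the Jacobian matrix of $f$ at $\eta_i$, and let $\widetilde h_i(x)\in\R^q$ have entries $m_r\{\E h^{(r)}(x,X_{i2},\ldots,X_{im_r})-\eta_i^{(r)}\}$. The influence vectors and their covariance matrices are
\[
\psi_{ij}=D_i\widetilde h_i(X_{ij}),\qquad \Sigma_i=\V(\psi_{i1}).
\]
We use $\|\cdot\|$ for the Euclidean norm and for the operator norm.

\subsection{Hypothesis and test statistic}

Let $P_k=I_k-k^{-1}1_k1_k^\top$ and $C=P_k\otimes I_d$. Then $C$ is an orthogonal projection, and $H_0$ states that $C\theta=0$. The ATS is $Q_n=N\widehat\theta^\top C\widehat\theta$. RSJ use the factor $n$ instead of $N$, which changes none of the standardized statistics or tests below. Define
\[
\Gamma=C\diag\Bigl(\frac{N}{n_1}\Sigma_1,\ldots,\frac{N}{n_k}\Sigma_k\Bigr)C,\qquad
\mu_n=\tr\Gamma,\qquad \sigma_n^2=2\tr(\Gamma^2),\qquad \lambda_n=\|\Gamma\|.
\]
Departures from $H_0$ are measured by $\Delta_n=\sqrt N\,C\theta$ and $\delta_n=\|\Delta_n\|^2/\sigma_n$.

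\subsection{Variance estimation}

The jackknife pseudovalues are $T_{ij}=n_i\widehat\theta_i-(n_i-1)\widehat\theta_{i,(-j)}$, where $\widehat\theta_{i,(-j)}$ omits $X_{ij}$. Let $\overline T_i$ and $\widehat\Sigma_i$ be their sample mean and sample covariance matrix, the latter with divisor $n_i-1$. Replacing $\Sigma_i$ by $\widehat\Sigma_i$ in $\Gamma$, $\mu_n$ and $\sigma_n$ gives the estimators $\widehat\Gamma$, $\widehat\mu_n$ and $\widehat\sigma_n$ of RSJ.

We keep $\widehat\mu_n$ and modify $\widehat\sigma_n$. Index the observations by $u=(i,j)$, let $J_i$ be the $p\times d$ matrix that places a vector in the $i$th block, and set
\begin{equation}\label{eq:tilde}
\hx_u=\frac{\sqrt N}{n_i}\,CJ_i(T_{ij}-\overline T_i),\qquad
\widetilde\sigma_n^2=2\sum_{u\ne v}(\hx_u^\top\hx_v)^2 .
\end{equation}
Since $\widehat\Gamma=\sum_u\{n_i/(n_i-1)\}\hx_u\hx_u^\top$, the essential change is the deletion of the terms with $u=v$, as is customary for means \citep{CQ}.

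\section{The increasing-dimension regime}\label{sec:main}

The constants $m,s,B,r_0,c>0$ and $\beta\in(0,1]$ below do not depend on $N$.

\begin{assumption}\label{as:1}
For all $i$, $r$ and $a$, the following hold.
\begin{enumerate}
\item[(a)] $m_r\le m$ and $\E|h^{(r)}(X_{i1},\ldots,X_{im_r})-\eta_i^{(r)}|^4\le B$.
\item[(b)] The component $f^{(a)}$ depends on at most $s$ arguments. As a function of these, it is differentiable on the open ball of radius $r_0$ about the corresponding subvector of $\eta_i$, and on that ball
\[
\|\nabla f^{(a)}(x)\|\le B,\qquad \|\nabla f^{(a)}(x)-\nabla f^{(a)}(y)\|\le B\|x-y\|^\beta .
\]
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:2}
We have $\sigma_n^2\ge cp$, and at least one of the following holds:
\begin{enumerate}
\item[(i)] $\lambda_n\le B$;
\item[(ii)] $d/N\to0$;
\item[(iii)] $|h^{(r)}|\le B$ for all $r$;
\item[(iv)] $\E(x^\top\psi_{i1})^4\le B(x^\top\Sigma_ix)^2$ for all $i$ and all $x\in\R^d$.
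\end{enumerate}
\end{assumption}

Bounded second derivatives correspond to $\beta=1$. Since $\sigma_n^2\ge2\mu_n^2/p$, the lower bound on $\sigma_n^2$ holds whenever the average variance $\mu_n/p$ stays away from zero. Conditions (ii)--(iv) place no upper bound on the eigenvalues. Condition (iv) is of the type used by \citet{WX}.

\subsection{Normal approximation}

Fix $\alpha\in(0,1/2)$. Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{th:normal}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold, that $\lambda_n/\sigma_n\to0$, and that
\begin{equation}\label{eq:range}
kd/N^{2\beta}\to0 .
\end{equation}
Then $\widetilde\sigma_n/\sigma_n\tp1$ and, under $H_0$,
\[
(Q_n-\widehat\mu_n)/\widetilde\sigma_n\tl\mathcal N(0,1).
\]
Moreover, whether or not $H_0$ holds,
\begin{equation}\label{eq:power}
\Prob\bigl(Q_n-\widehat\mu_n>z_{1-\alpha}\widetilde\sigma_n\bigr)-\Phi(\delta_n-z_{1-\alpha})\to0 .
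\end{equation}
\end{theorem}

\begin{remark}\label{rem:compare}
The setting of RSJ corresponds to fixed $k$, comparable sample sizes, $\beta=1$, condition (i) and $d\to\infty$. There $\lambda_n/\sigma_n\to0$ is automatic, and \eqref{eq:range} reads $d=o(n^2)$.

Two requirements that their proof uses are explicit here. The first is $\sigma_n^2\ge cp$, which their Lemma~6 derives from a lower bound on the nonzero eigenvalues, taking the rank to be of order $d$. The second is that the smoothness of $f$ is uniform over coordinates. This cannot be omitted even when $d=o(n)$. Take $k=2$, $n_1=n_2=N$, $d=\lfloor\sqrt N\rfloor$, standard normal data, $h(x)=x$ and $f^{(a)}(x)=x_a+2^ax_a^2$. Then $\Sigma_i=I_d$, but the last coordinate contributes a term of exact order $4^d/N$ to $Q_n$, so $(Q_n-\mu_n)/\sigma_n\tp\infty$.
\end{remark}

\subsection{Weighted bootstrap approximation}

Let $W_u$ be independent Rademacher variables, independent of the data. With these weights, the bootstrap statistic of RSJ is $Q_n^*=\|\sum_uW_u\hx_u\|^2$. Write $\Prob_*$ for probability given the data. The next result drops the condition $\lambda_n/\sigma_n\to0$, so it also covers fixed dimension and dominant eigenvalues.

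\begin{theorem}\label{th:boot}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} and \eqref{eq:range} hold, and let $Z\sim\mathcal N_p(0,\Gamma)$.
\begin{enumerate}
\item[(a)] If $\delta_n=O(1)$, then $\sup_x|\Prob(Q_n-\widehat\mu_n\le x)-\Prob(\|Z+\Delta_n\|^2-\mu_n\le x)|\to0$.
\item[(b)] For any $\delta_n$, $\sup_x|\Prob_*(Q_n^*-\widehat\mu_n\le x)-\Prob(\|Z\|^2-\mu_n\le x)|\tp0$.
\item[(c)] Let $c^*_{1-\alpha}$ and $c_{1-\alpha}$ be the $(1-\alpha)$-quantiles of $Q_n^*$ given the data and of $\|Z\|^2$. For any $\delta_n$,
\[
\Prob(Q_n>c^*_{1-\alpha})-\Prob(\|Z+\Delta_n\|^2>c_{1-\alpha})\to0 .
\]
In particular, the bootstrap test has asymptotic level $\alpha$.
\end{enumerate}
\end{theorem}

\begin{remark}
For general centered weights of unit variance, the conditional variance of $Q_n^*$ is $\widetilde\sigma_n^2+\V(W^2)\sum_u\|\hx_u\|^4$. The factor $\V(W^2)$ equals $0$, $1$ and $2$ for Rademacher, two-point Mammen and normal weights. This is the order of increasing conservativeness in the simulations of RSJ.
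\end{remark}

\begin{example}
Consider the Pearson correlation matrices of $\nu$ variables, so that $d=\nu(\nu-1)/2$, with $k$ fixed and comparable sample sizes. Assumption~\ref{as:1} holds with $m=2$, $s=3$ and $\beta=1$ if the eighth moments are bounded and the variances stay away from zero. Condition \eqref{eq:range} allows $\nu=o(n)$, whereas $d=o(n)$ requires $\nu=o(\sqrt n)$. For normal data, $x^\top\psi_{i1}$ is a centered quadratic form in normal variables, so (iv) holds. The influence function of a correlation $\varrho$ then has variance $(1-\varrho^2)^2$. Hence Theorem~\ref{th:boot} applies to all normal populations with such variances whose correlations stay away from $\pm1$.
\end{example}

\section{Sharpness of the dimension range}\label{sec:sharp}

The first result of this section recovers the two standardizations of RSJ in their range and shows that neither extends beyond it. It also shows that our standardization can fail as soon as $kd$ is of order $N^2$.

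\begin{proposition}\label{pr:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] Under the assumptions of Theorem~\ref{th:normal}, if $kd/N^\beta\to0$, then $(\widehat\mu_n-\mu_n)/\sigma_n\tp0$ and $\widehat\sigma_n/\sigma_n\tp1$.
\item[(b)] Under the assumptions of Theorem~\ref{th:normal}, condition (i) and $H_0$, if $\liminf kd/n>0$, then $\limsup\Prob(Q_n-\widehat\mu_n>z_{1-\alpha}\widehat\sigma_n)<\alpha$.
\item[(c)] If $k=2$, $n_1=n_2=N$ and $\liminf d/N>0$, there is a null model in which $(Q_n-\mu_n)/\sigma_n$ does not converge in law to $\mathcal N(0,1)$.
\item[(d)] If $n_1=\cdots=n_k=N$ and $\liminf kd/N^2>0$, there is a null model in which $(Q_n-\widehat\mu_n)/\sigma_n$ does not converge in law to $\mathcal N(0,1)$.
\end{enumerate}
The models in (c) and (d) satisfy Assumption~\ref{as:1} with $\beta=1$ and Assumption~\ref{as:2} with (i).
\end{proposition}

Part (b) holds in every model satisfying its hypotheses, and agrees with the conservativeness that RSJ report for larger values of $kd/n$. Part (c) uses the scale mixture of \citet[Proposition~3.1]{FK}. The failure in (d) is caused by a bias, so one might hope that a corrected statistic would go further. The next theorem excludes this.

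\begin{theorem}\label{th:lower}
Let $k=2$, $n_1=n_2=N$, $\beta\in(0,1]$ and $\liminf d/N^{2\beta}>0$. For all large $N$ there exist kernels, a function $f$, a null law $P_0$ of the data, and a finite set $\mathcal P$ of alternative laws sharing one value of $\delta_n$, with the following properties. All these laws satisfy Assumption~\ref{as:1} and Assumption~\ref{as:2} with (i), and the eigenvalues of $\Sigma_1,\Sigma_2$ lie in $[1,2]$. Every sequence of tests with $\limsup P_0(\mathrm{reject})\le\alpha$ satisfies
\[
\limsup\Bigl\{\min_{P\in\mathcal P}P(\mathrm{reject})-\Phi(\delta_n-z_{1-\alpha})\Bigr\}<0 .
\]
If $d/N^{2\beta}\to\infty$, the construction can be made so that $\delta_n\to\infty$ while $\limsup\min_{P\in\mathcal P}P(\mathrm{reject})\le\alpha$. For $\beta=1$, both statements hold with $f$ equal to the identity and kernels of degree two.
\end{theorem}

Thus, for two balanced samples and $d\to\infty$, a test with the level and power in \eqref{eq:power} throughout the model class exists if and only if $d=o(N^{2\beta})$. Additional smoothness of $f$ does not move the threshold past $N^2$.

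\section{Conclusions and future work}\label{sec:concl}

Jackknife centering removes both the diagonal of the ATS and the leading interaction between the linear and nonlinear parts of the estimator. With bounded second derivatives, this gives asymptotically exact tests for $kd=o(N^2)$. In practice it suffices to replace $\widehat\sigma_n$ by $\widetilde\sigma_n$, or to use the Rademacher bootstrap without modification.

The results are asymptotic, and their finite-sample accuracy has not been studied here. Proposition~\ref{pr:sharp}(d) shows that the range is sharp for our statistic for every $k$, but Theorem~\ref{th:lower} concerns two populations. The exact threshold over all tests when $k\to\infty$ is left open.

\section{Proofs}\label{sec:proofs}

We drop the subscript from $\mu_n,\sigma_n,\lambda_n,\Delta_n,\delta_n$ and their estimators, and take $N$ large. The letter $M$ denotes a constant, which may change between occurrences and depends neither on $N$ nor on any index. Put
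\[
\omega=p/N^\beta .
\]
For a statistic $S$, we write $S^{-u}$ and $S^{-uv}$ for its values recomputed without the indicated observations; the scaling constant $N$ is not changed. For $u=(i,j)$ define
\[
\xi_u=\frac{\sqrt N}{n_i}\,CJ_i\psi_u,\qquad \Gamma_u=\V(\xi_u),\qquad L=\sum_u\xi_u,\qquad U=\sum_{u\ne v}\xi_u^\top\xi_v .
\]
The $\xi_u$ are independent and centered, and $\sum_u\Gamma_u=\Gamma$. As $\Gamma_u$ is constant within a sample, $\Gamma_u\preceq\Gamma/n_i$. Assumption~\ref{as:1} and Jensen's inequality bound the fourth moment of each coordinate of $\psi_u$, so $\E\|\psi_u\|^4\le Md^2$. Consequently,
\begin{equation}\label{eq:basic}
\begin{gathered}
\mu\le Mp,\qquad \lambda\le\sigma,\qquad \sigma^2\le2\lambda\mu,\qquad \sum_u\tr(\Gamma_u^2)\le\frac{\sigma^2}{2N},\\
\E\|\xi_u\|^4\le\frac{Md^2}{N^2},\qquad \sum_u\E\|\xi_u\|^4\le\frac{Mpd}{N}.
\end{gathered}
\end{equation}
We shall use the inequality of \citet{Ros}: for independent centered real variables $Y_j$ and $b\in\{3,4\}$,
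\[
\E\Bigl|\sum_jY_j\Bigr|^b\le M\Bigl\{\Bigl(\sum_j\E Y_j^2\Bigr)^{b/2}+\sum_j\E|Y_j|^b\Bigr\}.
\]

We first define a version of the nonlinear remainder that has finite moments. Fix a sample $i$ and a coordinate $a$, and restrict all vectors to the at most $s$ arguments of $f^{(a)}$. Let $A=\widehat\eta_i-\eta_i$ and $H=A-n_i^{-1}\sum_j\widetilde h_i(X_{ij})$. Take a fixed smooth function $\chi$ equal to one for $\|x\|\le r_0/2$ and to zero for $\|x\|\ge3r_0/4$, and put
\[
\varphi(x)=\chi(x)\bigl\{f^{(a)}(\eta_i+x)-f^{(a)}(\eta_i)-\nabla f^{(a)}(\eta_i)^\top x\bigr\},\qquad
R_i^{(a)}=\nabla f^{(a)}(\eta_i)^\top H+\varphi(A).
\]
By Assumption~\ref{as:1}(b) and the product rule, for all $x,y$,
\begin{equation}\label{eq:phi}
\varphi(0)=0,\quad\nabla\varphi(0)=0,\quad\|\nabla\varphi(x)\|\le M,\quad\|\nabla\varphi(x)-\nabla\varphi(y)\|\le M\|x-y\|^\beta .
\end{equation}
Let $R_i\in\R^d$ have coordinates $R_i^{(a)}$, and let $\overline\psi_i=n_i^{-1}\sum_j\psi_{ij}$.

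\begin{lemma}\label{le:rem}
Suppose that Assumption~\ref{as:1} holds. For distinct $u,v$ in sample $i$,
\begin{gather}
\E\|R_i\|^2\le Mdn_i^{-1-\beta},\qquad \E\|R_i-R_i^{-u}\|^2\le Mdn_i^{-2-\beta},\label{eq:R1}\\
\E\bigl\{\|\psi_u\|^2\,\|R_i-R_i^{-u}-R_i^{-v}+R_i^{-uv}\|^2\bigr\}\le Md^2n_i^{-2-2\beta}.\label{eq:R2}
\end{gather}
Moreover, on an event $\mathcal E$ of probability at least $1-Mp/N^2$, the identity $\widehat\theta_i=\theta_i+\overline\psi_i+R_i$ and all its leave-one-out versions hold for every $i$.
\end{lemma}

\begin{proof}
Fix a coordinate $a$. Write $\partial_uS=S-S^{-u}$ and $\partial_{uv}S=S-S^{-u}-S^{-v}+S^{-uv}$. We claim that
\begin{equation}\label{eq:A}
\E\|A\|^4\le Mn_i^{-2},\qquad\E\|\partial_uA\|^4\le Mn_i^{-4},\qquad \E\|\partial_{uv}A\|^4+\E\|\partial_{uv}H\|^4\le Mn_i^{-8}.
\end{equation}
A centered $U$-statistic of degree $\ell$ is an average, over permutations of the sample, of means of $\lfloor n_i/\ell\rfloor$ independent centered kernel values. The first bound thus follows from the inequalities of Jensen and Rosenthal.

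For the other bounds, let $b_j=\binom j\ell^{-1}$. In $\partial_uA$, the $O(n_i^{\ell-1})$ kernel values involving $u$ have coefficient $b_{n_i}=O(n_i^{-\ell})$. The other $O(n_i^\ell)$ values have coefficient $b_{n_i}-b_{n_i-1}=O(n_i^{-\ell-1})$. In $\partial_{uv}A$, the values involving both, exactly one, or neither of $u,v$ number $O(n_i^{\ell-2})$, $O(n_i^{\ell-1})$ and $O(n_i^\ell)$. Their coefficients are $b_{n_i}$, $b_{n_i}-b_{n_i-1}$ and $b_{n_i}-2b_{n_i-1}+b_{n_i-2}=O(n_i^{-\ell-2})$. The absolute coefficients therefore sum to $O(n_i^{-1})$ in $\partial_uA$ and to $O(n_i^{-2})$ in $\partial_{uv}A$. Minkowski's inequality gives \eqref{eq:A}, since $A-H$ consists of $U$-statistics of degree one.

By the Hoeffding decomposition, each entry of $H$ is a sum of completely degenerate $U$-statistics $H_\ell$ of degrees $2\le\ell\le m$, whose kernels have variances $\tau_\ell\le M$. Kernel values on different index sets are orthogonal. Hence $\E H_\ell^2=\E(H_\ell H_\ell^{-u})=\tau_\ell b_{n_i}$ and $\E(\partial_uH_\ell)^2=\tau_\ell(b_{n_i-1}-b_{n_i})$. It follows that $\E\|H\|^2\le Mn_i^{-2}$ and $\E\|\partial_uH\|^2\le Mn_i^{-3}$. By \eqref{eq:phi},
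\[
|\varphi(A)|\le M\|A\|^{1+\beta},\qquad|\partial_u\varphi(A)|\le M(\|A\|+\|A^{-u}\|)^\beta\|\partial_uA\|.
\]
Using \eqref{eq:A} and the Cauchy--Schwarz inequality, and summing over $a$, we obtain \eqref{eq:R1}.

Next put $x=A^{-uv}$, $y=A^{-u}-x$ and $y'=A^{-v}-x$, so that $A=x+y+y'+\partial_{uv}A$. We have
\[
\varphi(x+y+y')-\varphi(x+y')-\varphi(x+y)+\varphi(x)=\int_0^1y^\top\{\nabla\varphi(x+y'+ty)-\nabla\varphi(x+ty)\}\,dt .
\]
Thus \eqref{eq:phi} gives $|\partial_{uv}R_i^{(a)}|\le M(\|y\|\|y'\|^\beta+\|\partial_{uv}A\|+\|\partial_{uv}H\|)$. Because $y$ is independent of $\psi_u$,
\[
\E\bigl(\|\psi_u\|^2\|y\|^2\|y'\|^{2\beta}\bigr)\le\bigl(\E\|\psi_u\|^4\,\E\|y\|^4\,\E\|y'\|^{4\beta}\bigr)^{1/2}\le Mdn_i^{-2-2\beta}.
\]
The other two terms contribute at most $Mdn_i^{-4}$, by \eqref{eq:A} and the Cauchy--Schwarz inequality. Summing over $a$ proves \eqref{eq:R2}.

Finally, let $\mathcal E$ be the event that $\|A\|\le r_0/4$ and $\|\partial_uA\|\le r_0/4$ for all $i$, $a$ and $u$. On $\mathcal E$, $\chi(A)=\chi(A^{-u})=1$, which gives the stated identities. By Markov's inequality and \eqref{eq:A}, $\Prob(\mathcal E^c)\le Md\sum_i(n_i^{-2}+n_i^{-3})\le Mp/N^2$.
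\end{proof}

Now set $R=\sqrt N\sum_iCJ_iR_i$ and $e_u=R-R^{-u}$. The last bound in the next lemma is the source of the gain in dimension. Its proof adapts the leave-two-out covariance argument used for deleted error estimates by \citet{DW}.

\begin{lemma}\label{le:cross}
Under Assumption~\ref{as:1},
\begin{gather}
\E\|R\|^2+\sum_u\E\|e_u\|^2\le M\omega,\label{eq:c1}\\
\sum_{u\ne v}\E(\xi_u^\top e_v)^2\le M(\lambda\omega+\omega^2),\label{eq:c2}\\
\E\Bigl(\sum_u\xi_u^\top R^{-u}\Bigr)^2\le M\lambda\omega.\label{eq:c3}
\end{gather}
\end{lemma}

\begin{proof}
Since $\|R\|^2\le N\sum_i\|R_i\|^2$ and $\|e_u\|^2\le N\|R_i-R_i^{-u}\|^2$, \eqref{eq:c1} follows from \eqref{eq:R1}.

For $u\ne v$, let $e_v^{-u}=R^{-u}-R^{-uv}$. This vector is independent of $\xi_u$, so $\E(\xi_u^\top e_v^{-u})^2=\E\{(e_v^{-u})^\top\Gamma_ue_v^{-u}\}$. Fix $v$ in sample $i$. If $u$ lies in another sample, then $e_v^{-u}=e_v$, and all such $u$ together contribute at most $\E(e_v^\top\Gamma e_v)\le\lambda\E\|e_v\|^2$. Each $u$ in sample $i$ contributes at most $(\lambda/n_i)MNdn_i^{-2-\beta}$, by \eqref{eq:R1} for a sample of size $n_i-1$. Therefore
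\begin{equation}\label{eq:c4}
\sum_{u\ne v}\E(\xi_u^\top e_v^{-u})^2\le M\lambda\omega .
\end{equation}
By \eqref{eq:R2},
\[
\sum_{u\ne v}\E\bigl(\|\xi_u\|^2\|e_v-e_v^{-u}\|^2\bigr)\le M\sum_iN^2d^2n_i^{-2-2\beta}\le M\omega^2 .
\]
Together with \eqref{eq:c4}, this proves \eqref{eq:c2}.

Expand the square in \eqref{eq:c3}. As $R^{-u}=R-e_u$ is independent of $\xi_u$, the diagonal terms sum to
\[
\sum_u\E\{(R^{-u})^\top\Gamma_uR^{-u}\}\le2\E(R^\top\Gamma R)+2\lambda\sum_u\E\|e_u\|^2\le M\lambda\omega .
\]
For $u\ne v$, the product $(\xi_u^\top R^{-uv})(\xi_v^\top R^{-v})$ has mean zero, because only $\xi_v$ depends on $X_v$. Likewise $(\xi_u^\top e_v^{-u})(\xi_v^\top R^{-uv})$ has mean zero, because only $\xi_u$ depends on $X_u$. Hence
\[
\E\{(\xi_u^\top R^{-u})(\xi_v^\top R^{-v})\}=\E\{(\xi_u^\top e_v^{-u})(\xi_v^\top e_u^{-v})\}.
\]
By $2|xy|\le x^2+y^2$, the sum of these terms is bounded by the left side of \eqref{eq:c4}.
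\end{proof}

We can now linearize the jackknife-centered statistic and the inner products of the pseudovalues.

\begin{lemma}\label{le:lin}
Suppose that Assumption~\ref{as:1} holds and $p/N^2\to0$. Then
\begin{gather}
\sum_u\|\hx_u-\xi_u\|^2=\Op(\omega),\label{eq:l0}\\
\widehat\mu=\sum_u\|\hx_u\|^2+\Op(\omega)=\sum_u\|\xi_u\|^2+2\sum_u\xi_u^\top e_u+\Op(\omega),\label{eq:l1}\\
Q_n-\widehat\mu=U+2\Delta^\top L+\|\Delta\|^2+\Op\bigl(\omega+\sqrt{\lambda\omega}+\|\Delta\|\sqrt\omega\bigr),\label{eq:l2}\\
\sum_{u\ne v}(\hx_u^\top\hx_v-\xi_u^\top\xi_v)^2=\Op(\lambda\omega+\omega^2).\label{eq:l3}
\end{gather}
\end{lemma}

\begin{proof}
Let $\overline\xi_i$ and $\overline e_i$ be the averages of $\xi_u$ and $e_u$ over sample $i$. For $u$ in that sample define
\[
z_u=(1-n_i^{-1})(e_u-\overline e_i)-\overline\xi_i .
\]
On $\mathcal E$, whose probability tends to one, $T_u=\theta_i+\psi_u+R_i+(n_i-1)(R_i-R_i^{-u})$. Hence, on $\mathcal E$,
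\[
\hx_u=\xi_u+z_u,\qquad Q_n=\|\Delta+L+R\|^2 .
\]
All expectations below are unconditional. By \eqref{eq:basic}, \eqref{eq:c1} and $p/N\le\omega$,
\begin{equation}\label{eq:bars}
\sum_in_i\E\|\overline\xi_i\|^2\le\mu/N\le M\omega,\qquad\sum_in_i\E\|\overline e_i\|^2\le\sum_u\E\|e_u\|^2\le M\omega .
\end{equation}
Thus $\sum_u\E\|z_u\|^2\le M\omega$, which gives \eqref{eq:l0}.

It follows that $\sum_u\|\hx_u\|^2=\Op(p)$. Since $\widehat\mu=\sum_u\{n_i/(n_i-1)\}\|\hx_u\|^2$, the first equality in \eqref{eq:l1} holds. Next,
\[
\sum_u\xi_u^\top(e_u-z_u)=\sum_in_i\|\overline\xi_i\|^2+\sum_i(n_i-1)\overline\xi_i^\top\overline e_i+\sum_{u=(i,j)}n_i^{-1}\xi_u^\top e_u .
\]
This is $\Op(\omega)$ by \eqref{eq:bars} and $2|x^\top y|\le\|x\|^2+\|y\|^2$. Expanding $\|\xi_u+z_u\|^2$ gives the second equality in \eqref{eq:l1}. Subtracting \eqref{eq:l1} from $\|\Delta+L+R\|^2$, we obtain
\[
Q_n-\widehat\mu=U+2\Delta^\top L+\|\Delta\|^2+2\sum_u\xi_u^\top(R-e_u)+2\Delta^\top R+\|R\|^2+\Op(\omega).
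\]
Because $R-e_u=R^{-u}$, \eqref{eq:l2} follows from \eqref{eq:c1} and \eqref{eq:c3}.

For \eqref{eq:l3}, note that $\hx_u^\top\hx_v-\xi_u^\top\xi_v=\xi_u^\top z_v+z_u^\top\xi_v+z_u^\top z_v$ on $\mathcal E$, and that $\sum_{u,v}(z_u^\top z_v)^2\le(\sum_u\|z_u\|^2)^2=\Op(\omega^2)$. It remains to bound
\[
\frac13\sum_{u\ne v}(\xi_u^\top z_v)^2\le\sum_{u\ne v}(\xi_u^\top e_v)^2+\sum_u\sum_{l=1}^kn_l(\xi_u^\top\overline e_l)^2+\sum_u\sum_{l=1}^kn_l(\xi_u^\top\overline\xi_l)^2=:S_1+S_2+S_3 .
\]
The term $S_1$ is covered by \eqref{eq:c2}. In $S_2$, separate $e_u$ from $\overline e_l$ when $u$ lies in sample $l$, and apply the Cauchy--Schwarz inequality to the other summands. This gives
\[
S_2\le2S_1+\frac2N\Bigl(\sum_u\|\xi_u\|^2\Bigr)\Bigl(\sum_u\|e_u\|^2\Bigr)=2S_1+\Op(\omega^2).
\]
Finally, $\E\{(\xi_u^\top\xi_v)(\xi_u^\top\xi_w)\}=0$ whenever $v\ne w$. By \eqref{eq:basic},
\[
\E S_3\le\frac1N\Bigl(\frac{\sigma^2}2+\sum_u\E\|\xi_u\|^4\Bigr)\le M(\lambda\omega+\omega^2).\qedhere
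\]
\end{proof}

The next two lemmas concern only the linear terms. Put
\[
\rho=\sigma^{-3}\sum_u\E\bigl(\|\xi_u\|^2\,\xi_u^\top\Gamma\xi_u\bigr).
\]

\begin{lemma}\label{le:var}
Under the assumptions of Theorem~\ref{th:boot}, $\omega/\sigma\to0$, $\rho\to0$, and $2\sigma^{-2}\sum_{u\ne v}(\xi_u^\top\xi_v)^2\tp1$.
\end{lemma}

\begin{proof}
We have $d/(N\sigma)\le\omega/\sigma\le M\sqrt p/N^\beta\to0$. By \eqref{eq:basic} and $\sigma^2\ge cp$, $\rho\le M\lambda d/(N\sigma)$. This tends to zero under (i) or (ii). Under (iii), $\|\xi_u\|^2\le Md/N$. Under (iv), Minkowski's inequality gives $\{\E(\xi_u^\top\Gamma\xi_u)^2\}^{1/2}\le M\E(\xi_u^\top\Gamma\xi_u)$, because $\xi_u^\top\Gamma\xi_u$ is a sum of squares of linear forms in $\psi_u$. In both of these cases,
\[
\E(\|\xi_u\|^2\,\xi_u^\top\Gamma\xi_u)\le M(d/N)\tr(\Gamma\Gamma_u),
\]
and so $\rho\le Md/(N\sigma)\to0$.

From $2|\xi_u^\top\xi_v|\le\|\xi_u\|^2+\|\xi_v\|^2$, independence and $\lambda\le\sigma$,
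\begin{equation}\label{eq:third}
\sum_{u\ne v}\E|\xi_u^\top\xi_v|^3\le\sum_{u\ne v}\E(\|\xi_u\|^2\,\xi_u^\top\Gamma_v\xi_u)\le\rho\sigma^3,\qquad\sum_u\E(\xi_u^\top\Gamma\xi_u)^2\le\rho\sigma^4 .
\end{equation}
By \eqref{eq:basic}, the mean of $\sum_{u\ne v}(\xi_u^\top\xi_v)^2$ is $\tr(\Gamma^2)-\sum_u\tr(\Gamma_u^2)=\{1+o(1)\}\sigma^2/2$. Replace its terms by $Y_{uv}=\min\{(\xi_u^\top\xi_v)^2,\sigma^2\}$. By \eqref{eq:third}, this changes the sum by at most $\rho\sigma^2$ in $L^1$. The $Y_{uv}$ are nonnegative, terms with disjoint indices are independent, and $Y_{uv}^2\le\sigma|\xi_u^\top\xi_v|^3$. Hence
\[
\V\Bigl(\sum_{u\ne v}Y_{uv}\Bigr)\le2\sigma\sum_{u\ne v}\E|\xi_u^\top\xi_v|^3+4\sum_u\E(\xi_u^\top\Gamma\xi_u)^2\le6\rho\sigma^4 .
\]
Chebyshev's inequality completes the proof.
\end{proof}

The following invariance principle is proved by Lindeberg's method, in the spirit of \citet{XZW} and \citet{WX}. Let $G_\Delta=(\|Z+\Delta\|^2-\mu)/\sigma$, and let $G_0$ be its value at $\Delta=0$. Let $U^*=\sum_{u\ne v}W_uW_v\xi_u^\top\xi_v$, and define $U^{**}$ likewise from an independent copy $(W_u')$ of the weights.

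\begin{lemma}\label{le:inv}
Under the assumptions of Theorem~\ref{th:boot}, the following hold for all fixed $t,t'\in\R$.
\begin{enumerate}
\item[(a)] If $\delta=O(1)$, then $\E e^{\mathrm it(U+2\Delta^\top L+\|\Delta\|^2)/\sigma}-\E e^{\mathrm itG_\Delta}\to0$.
\item[(b)] $\E e^{\mathrm i(tU^*+t'U^{**})/\sigma}-\E e^{\mathrm itG_0}\,\E e^{\mathrm it'G_0}\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $\zeta_u=\xi_u$ and $K=tI_p$. For (b), take $\zeta_u=(W_u\xi_u^\top,W_u'\xi_u^\top)^\top$ and $K=\diag(tI_p,t'I_p)$. Then $\Lambda_u=\V(\zeta_u)$ equals $\Gamma_u$ or $I_2\otimes\Gamma_u$, and $\Lambda=\sum_u\Lambda_u$ satisfies $K\Lambda K\preceq M\Lambda$. Let $\gamma_u\sim\mathcal N(0,\Lambda_u)$ be independent of each other and of everything else. Below, $\sum_{u,y}$ runs over all $u$ and both choices $y\in\{\zeta_u,\gamma_u\}$.

Since $\E(\|\gamma_u\|^2\gamma_u^\top\Lambda\gamma_u)\le3\tr(\Lambda_u)\tr(\Lambda\Lambda_u)$, Lemma~\ref{le:var} gives
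\[
\varepsilon:=\sigma^{-3}\sum_{u,y}\E(\|y\|^2\,y^\top\Lambda y)\le M\{\rho+d/(N\sigma)\}\to0 .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:32}
\sum_{u,y}\E(y^\top\Lambda y)^{3/2}\le(M\sigma^2)^{1/2}(\lambda\varepsilon\sigma^3)^{1/2}\le M\varepsilon^{1/2}\sigma^3 .
\end{equation}

In case (b) put $b=0$. In case (a) put $b=t\Delta'$, where $\Delta'$ is the projection of $\Delta$ on the eigenspaces of $\Gamma$ with eigenvalues above $\varepsilon^{1/6}\sigma$. The variables $(\Delta-\Delta')^\top L/\sigma$ and $(\Delta-\Delta')^\top Z/\sigma$ have variance at most $\varepsilon^{1/6}\delta\to0$, so $\Delta'$ may replace $\Delta$ in the linear terms. In both cases,
\begin{equation}\label{eq:b}
(b^\top y)^2\le M\varepsilon^{-1/6}\,y^\top\Lambda y .
\end{equation}

Consider $F(x)=\sigma^{-1}(\sum_{u\ne v}x_u^\top Kx_v+2\sum_ub^\top x_u)$. Order the indices and replace $\zeta_u$ by $\gamma_u$ one at a time. At step $u$, as a function of the $u$th argument $y$,
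\[
F=F_u+2\sigma^{-1}y^\top(KS_u+b),\qquad S_u=\sum_{v<u}\gamma_v+\sum_{v>u}\zeta_v,
\]
where $(F_u,S_u)$ is independent of $(\zeta_u,\gamma_u)$. The two choices of $y$ have the same mean and covariance. A second-order Taylor expansion of the exponential therefore yields
\[
|\E e^{\mathrm iF(\zeta)}-\E e^{\mathrm iF(\gamma)}|\le M\sigma^{-3}\sum_{u,y}\bigl(\E|y^\top KS_u|^3+\E|b^\top y|^3\bigr).
\]
Rosenthal's inequality, applied conditionally on $y$, gives
\[
\E|y^\top KS_u|^3\le M\E(y^\top\Lambda y)^{3/2}+M\sum_{v\ne u}\ \sum_{y'\in\{\zeta_v,\gamma_v\}}\E|y^\top Ky'|^3 .
\]
As in \eqref{eq:third}, the last term sums over $u,y$ to at most $M\varepsilon\sigma^3$. With \eqref{eq:32} and \eqref{eq:b}, the total error is at most $M(\varepsilon+\varepsilon^{1/2}+\varepsilon^{1/4})\to0$.

Finally, $S=\sum_u\gamma_u\sim\mathcal N(0,\Lambda)$. By \eqref{eq:basic}, $\sum_u\gamma_u^\top K\gamma_u$ has mean $\tr(K\Lambda)$ and variance at most $M\sigma^2/N$. Thus
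\[
F(\gamma)=\{S^\top KS-\tr(K\Lambda)+2b^\top S\}/\sigma+\op(1).
\]
In case (a), $S$ has the law of $Z$. In case (b), it consists of two independent copies of $Z$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:normal} and~\ref{th:boot}]
It suffices to show that every subsequence has a further subsequence along which the claims hold. We may therefore assume that $\lambda/\sigma$ converges, that $\delta$ converges in $[0,\infty]$, and that the tight sequences below converge in law.

\medskip\noindent\textit{Step 1: Reduction to the linear terms.}
Since $\omega/\sigma\to0$ and $\lambda\le\sigma$, \eqref{eq:l2} and \eqref{eq:l3} give
\begin{gather}
(Q_n-\widehat\mu)/\sigma=(U+2\Delta^\top L)/\sigma+\delta+\op(1+\sqrt\delta),\label{eq:red1}\\
\sum_{u\ne v}(\hx_u^\top\hx_v-\xi_u^\top\xi_v)^2=\op(\sigma^2).\label{eq:red2}
\end{gather}
By \eqref{eq:tilde}, \eqref{eq:red2}, Lemma~\ref{le:var} and the triangle inequality, $\widetilde\sigma/\sigma\tp1$.

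\medskip\noindent\textit{Step 2: The limit laws.}
Let $\delta$ be bounded. In an eigenbasis of $\Gamma$, with eigenvalues $\lambda=\kappa_1\ge\cdots\ge\kappa_p$,
\[
G_\Delta=\sigma^{-1}\sum_\ell\{(\sqrt{\kappa_\ell}\,Y_\ell+\Delta^{(\ell)})^2-\kappa_\ell\},
\]
where the $Y_\ell$ are independent standard normal variables. This variable has bounded mean and variance. If $\lambda/\sigma\to0$, then $\V(\Delta^\top Z/\sigma)\le\delta\lambda/\sigma\to0$ and $\sum_\ell\kappa_\ell^4/\sigma^4\le\lambda^2/\sigma^2\to0$. Lyapunov's theorem then gives
\begin{equation}\label{eq:lyap}
G_\Delta-\delta\tl\mathcal N(0,1).
\end{equation}
If $\lambda/\sigma\to a>0$, the first summand converges along a subsequence to $(\sqrt a\,Y_1+a')^2-a$ for some $a'$, and the remaining sum is tight and independent of it. In both cases the limit of $G_\Delta$ has a continuous distribution function, and its support is $\R$ or a half-line. In particular, its quantiles are unique. The same applies to $G_0$.

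Theorem~\ref{th:boot}(a) now follows from \eqref{eq:red1}, Lemma~\ref{le:inv}(a) and P\'olya's theorem. Together with \eqref{eq:lyap} and Step~1, this also proves Theorem~\ref{th:normal} when $\delta$ is bounded.

\medskip\noindent\textit{Step 3: The bootstrap.}
Since $W_u^2=1$, \eqref{eq:l1} gives $Q_n^*-\widehat\mu=\sum_{u\ne v}W_uW_v\hx_u^\top\hx_v+\Op(\omega)$. The difference between this sum and $U^*$ has conditional second moment equal to twice the left side of \eqref{eq:red2}. Hence $Q_n^*-\widehat\mu=U^*+\op(\sigma)$.

We conclude by the two-copy argument of \citet{Hoe}. Let $F_0$ be the limiting distribution function of $G_0$, and let $F^*(x)=\Prob_*\{(Q_n^*-\widehat\mu)/\sigma\le x\}$. By Lemma~\ref{le:inv}(b), two conditionally independent copies of $(Q_n^*-\widehat\mu)/\sigma$ converge jointly to two independent variables with law $F_0$. Therefore $\E F^*(x)\to F_0(x)$ and $\E\{F^*(x)^2\}\to F_0(x)^2$, so $F^*(x)\tp F_0(x)$ for each $x$. Monotonicity and the continuity of $F_0$ make the convergence uniform. This proves Theorem~\ref{th:boot}(b).

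\medskip\noindent\textit{Step 4: Rejection probabilities.}
By Steps~2 and~3, $(c^*_{1-\alpha}-\widehat\mu)/\sigma$ converges in probability to the $(1-\alpha)$-quantile of $F_0$, which is also the limit of $(c_{1-\alpha}-\mu)/\sigma$. For bounded $\delta$, Theorem~\ref{th:boot}(c) follows from part (a) and the continuity of the limit law of $G_\Delta$.

Now let $\delta\to\infty$. We have $\E U^2\le\sigma^2$ and $\V(\Delta^\top L)=\V(\Delta^\top Z)\le\delta\sigma^2$. By \eqref{eq:red1}, both $(Q_n-\widehat\mu)/\sigma$ and $G_\Delta$ are $\delta+\Op(\sqrt\delta)$. All the probabilities in \eqref{eq:power} and in Theorem~\ref{th:boot}(c) then tend to one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:sharp}]
In (a) and (b), \eqref{eq:basic}, \eqref{eq:c1}, \eqref{eq:l1} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:mu}
\widehat\mu-\mu=\Op\bigl(\sqrt{pd/N}+\sqrt{p\omega}+\omega\bigr)=\Op(pN^{-\beta/2}).
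\end{equation}
The expression for $\widehat\Gamma$ after \eqref{eq:tilde} gives
\begin{equation}\label{eq:sig}
\widehat\sigma^2=\{1+O(N^{-1})\}\Bigl(\widetilde\sigma^2+2\sum_u\|\hx_u\|^4\Bigr).
\end{equation}

(a) The first claim follows from \eqref{eq:mu} and $\sigma^2\ge cp$. By \eqref{eq:basic} and \eqref{eq:l0}, $\sum_u\|\hx_u\|^4=\Op(pd/N+\omega^2)=\op(\sigma^2)$. The second claim follows from \eqref{eq:sig}.

(b) Here $\mu\ge\sigma^2/(2B)\ge cp/(2B)$, so \eqref{eq:l1} and \eqref{eq:mu} give $\sum_u\|\hx_u\|^2/\mu\tp1$. Therefore
\[
\sigma^{-2}\sum_u\|\hx_u\|^4\ge\frac{(\sum_u\|\hx_u\|^2)^2}{n\sigma^2}\ge\{1+\op(1)\}\frac{cp}{4B^2n}.
\]
By \eqref{eq:sig}, there is $c'>0$ such that $\widehat\sigma\ge(1+c')\sigma$ with probability tending to one. By Theorem~\ref{th:normal}, the upper limit of the level is at most $1-\Phi\{(1+c')z_{1-\alpha}\}<\alpha$.

(c) Compare the means of $X_u=S_uY_u$, where $Y_u\sim\mathcal N_d(0,I_d)$ and $S_u$ is independent of $Y_u$ and uniform on $\{0,\sqrt2\}$. Then $\Sigma_i=I_d$, $\mu=d$ and $\sigma^2=2d$. The statistic $Q_n$ has the law of $V\chi_d^2$, with $V=(2N)^{-1}\sum_uS_u^2$ independent of $\chi^2_d$. Write
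\[
(V\chi_d^2-d)/\sqrt{2d}=V(\chi_d^2-d)/\sqrt{2d}+\sqrt{d/2}\,(V-1).
\]
Along a subsequence on which $d/N\to a\in(0,\infty)$, the limit is $\mathcal N(0,1+a/4)$. Along one on which $d/N\to\infty$, the sequence is not tight.

(d) Let the data be $\mathcal N_d(0,I_d)$ and compare the vectors of variances. Thus $h^{(a)}(x,y)=(x_a-y_a)^2/2$ and $f$ is the identity. Then $\Sigma_i=2I_d$ and $\sigma^2=8(k-1)d$. In one coordinate of one sample, with $y_j=(X_j-\overline X)^2$, the centered pseudovalues are $N(y_j-\overline y)/(N-2)$. Moreover,
\[
\E\sum_j(y_j-\overline y)^2=\frac{3(N-1)^2}N-\frac{N^2-1}N=\frac{2(N-1)(N-2)}N .
\]
Each diagonal entry of $\widehat\Sigma_i$ therefore has mean $2N/(N-2)$, whereas $N\V(\widehat\theta_i^{(a)})=2N/(N-1)$. Hence
\[
\E\,\frac{Q_n-\widehat\mu}{\sigma}=-\frac{2N(k-1)d}{(N-1)(N-2)\sigma}\le-\frac{\sqrt{kd}}{2N},
\]
which stays away from zero.

On the other hand, $Q_n$ is the quadratic form of $C$ in the $p$ independent centered variables $\sqrt N(\widehat\theta_i^{(a)}-1)$, which have bounded fourth moments. Also, $\widehat\mu=(1-1/k)\sum_i\tr\widehat\Sigma_i$ is a sum of $p$ independent variables with bounded variances. Both have variance at most $Mp$, so $(Q_n-\widehat\mu)/\sigma$ has bounded variance. If it converged in law to $\mathcal N(0,1)$, it would be tight, hence bounded in $L^2$, and its mean would tend to zero. This is a contradiction.
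\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We give two constructions, each depending on a bounded sequence $t=t_N>0$. Let $\overline P$ be the uniform mixture of the laws in $\mathcal P$, and let $\mathrm{KL}$ denote the Kullback--Leibler divergence. We shall show that, for an absolute constant $c_0>0$ and large $N$,
\begin{equation}\label{eq:two}
\mathrm{KL}(P_0,\overline P)\le t^2/2,\qquad\delta\ge c_0\min(t^2,t^4)\sqrt d/N^\beta .
\end{equation}
Here $\Gamma=P_2\otimes(\Sigma_1+\Sigma_2)/2$ and $\|\Delta\|^2=N\|\theta_1-\theta_2\|^2/2$. If the eigenvalues of $\Sigma_1,\Sigma_2$ lie in $[1,2]$, then $\lambda\le2$ and $2d\le\sigma^2\le8d$, so Assumption~\ref{as:2} holds with (i).

\medskip\noindent\textit{Step 1: A construction for any $\beta$.}
Let $X_{ij}\sim\mathcal N_{d+1}(\eta_i,I_{d+1})$, with coordinates indexed by $0,\ldots,d$, and let $h(x)=x$. With $w=\pi\sqrt N/t$, put
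\[
f^{(a)}(x)=x_a+g(x_0),\qquad g(x)=w^{-1-\beta}\{1-\cos(wx)\}.
\]
For large $N$, $|g'|\le1$ and $|g'(x)-g'(y)|\le w^{-\beta}\min(2,w|x-y|)\le2|x-y|^\beta$. Hence Assumption~\ref{as:1} holds. Under $P_0$, let $\eta_1=\eta_2=0$. Let $\mathcal P$ contain the single law with $\eta_1=(t/\sqrt N,0,\ldots,0)^\top$ and $\eta_2=0$. Since $g'(0)=g'(t/\sqrt N)=0$, we have $\Sigma_1=\Sigma_2=I_d$ under both laws. The divergence equals $t^2/2$. Under the alternative, $\theta_1-\theta_2=2w^{-1-\beta}1_d$, so $\delta=(t/\pi)^{2+2\beta}\sqrt{2d}/N^\beta$. This proves \eqref{eq:two}.

\medskip\noindent\textit{Step 2: A construction for $\beta=1$ with $f$ the identity.}
An observation from population $i$ is a pair of independent vectors $Y\sim\mathcal N_d(0,I_d)$ and $V\sim\mathcal N_{d^2}(b_i,I_{d^2})$. Take
\[
h^{(a)}\{(y,v),(y',v')\}=(y_a+y_a')/2+v^\top v'/d .
\]
Under $P_0$, let $b_1=b_2=0$. In $\mathcal P$, let $b_2=0$ and let $b_1$ range over the vectors with entries $\pm\{t/(Nd)\}^{1/2}$. This is the usual sign prior of Gaussian detection theory \citep{IS}. Then $\|b_1\|^2=td/N$, and
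\[
\theta_1-\theta_2=\frac tN1_d,\qquad\Sigma_1=I_d+\frac{4t}{Nd}1_d1_d^\top,\qquad\Sigma_2=I_d .
\]
The eigenvalues lie in $[1,2]$ for large $N$, and $\delta=t^2d/(2N\sigma)\ge t^2\sqrt d/(6N)$.

Write $V=b_i+\epsilon$ and $V'=b_i+\epsilon'$. The centered version of $V^\top V'/d$ is $\{\epsilon^\top\epsilon'+b_i^\top(\epsilon+\epsilon')\}/d$. Its fourth moment is bounded, because $\E(\epsilon^\top\epsilon')^4=3d^2(d^2+2)$ and $\|b_i\|/d\to0$. Thus Assumption~\ref{as:1} holds. With $\tau^2=t/d$,
\[
\frac{d\overline P}{dP_0}=\prod_{\ell=1}^{d^2}e^{-\tau^2/2}\cosh(\tau S_\ell),
\]
where $S_\ell$ is $\sqrt N$ times the mean of the $\ell$th coordinate of $V$ in the first sample. Under $P_0$, $S_\ell$ is standard normal. From $\log\cosh x\ge x^2/2-x^4/12$ we get $\mathrm{KL}(P_0,\overline P)\le d^2\tau^4/4=t^2/4$. This proves \eqref{eq:two}.

\medskip\noindent\textit{Step 3: Bounding the power.}
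Let $\alpha_N=P_0(\mathrm{reject})$ and $\pi_N=\overline P(\mathrm{reject})$, so that $\pi_N\ge\min_{P\in\mathcal P}P(\mathrm{reject})$. By the data processing inequality and \eqref{eq:two},
\[
(1-\alpha_N)\log\frac1{1-\pi_N}-\log2\le\alpha_N\log\frac{\alpha_N}{\pi_N}+(1-\alpha_N)\log\frac{1-\alpha_N}{1-\pi_N}\le\frac{t^2}2 .
\]
Since $\alpha_N\le1/2$ for large $N$, it follows that $1-\pi_N\ge e^{-t^2}/4$. For any constant $t\ge1$, \eqref{eq:two} gives $\delta\ge c_1t^2$ for large $N$, with $c_1>0$ independent of $t$. Fix $t$ so large that $1-\Phi(c_1t^2-z_{1-\alpha})\le e^{-t^2}/8$. Then $\pi_N-\Phi(\delta-z_{1-\alpha})\le-e^{-t^2}/8$ for large $N$, which is the first claim.

If $d/N^{2\beta}\to\infty$, take $t=(N^\beta/\sqrt d)^{1/8}\to0$. Then $\delta\to\infty$ by \eqref{eq:two}, while Pinsker's inequality gives $\pi_N\le\alpha_N+t/2$. This proves the second claim.
\end{proof}

\end{document}
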